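# Sampling Ex-Post Group-Fair Rankings with Noisy Scores and Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

When merit is uncertain, a natural way to obtain an ex-post group-fair ranking is to sample from the noise model conditioned on the fairness constraints. This is NP-hard when groups overlap. We show that a small slack in the constraints removes the hardness. Suppose that $n$ items have independent scores and that each item belongs to at most $\Delta$ of $\ell$ groups. In polynomial time, we sample from the model multiplied by a weight in $[0,1]$. The weight is one on every fair ranking, and zero on every ranking that misses a bound by more than $O(\sqrt\Delta\log(n+\ell))$. The number of groups is arbitrary, fairness may be exponentially unlikely under the model, and the slack is optimal up to the logarithm. With one more logarithm, we also handle proportional bounds on all prefixes.

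The algorithm rests on a new theorem about sums of independent random vectors. If the vectors have length at most one and take $N$ values in total, then adding Gaussian noise of variance $O(\log N)$ makes their sum *log-concave*, in every dimension. Moreover, Glauber dynamics mixes rapidly when the noisy sum is conditioned to lie in any convex set. The order $\log N$ is necessary for log-concavity already on the line.

## 1 Introduction

Admissions offices, employers and lenders often have to rank candidates under rules that bound the number of top positions given to each demographic group. Gorantla, Deshpande and Louis [GDL22] argued that such a ranking should be random, and that every sampled ranking should obey the bounds. They characterized a distribution with this *ex-post* guarantee and showed how to sample from it. Their groups are disjoint, and the order inside each group is known. They left open the case in which that order is noisy or uncertain.

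Neither assumption need hold in practice. Consider a university with bounds by gender, region, income and disability, and with an entrance test that gives only a distribution for each applicant's merit. Every applicant counts towards several bounds, so there are no separate lists to merge. The university could draw merits repeatedly until the ranking is fair, but this may take exponentially many draws. It could instead round a fractional solution, but the chances of different rankings would then be set by the rounding procedure and not by the evidence.

We study the noise model conditioned on fairness. Our main result is that this conditioning can be carried out in polynomial time, for any independent scores and any family of groups, if the boundary of the fair set is blurred slightly. All fair rankings keep their relative probabilities. When the bounds leave enough room, the blur can be moved inside, and every output is then exactly fair. The same method samples and counts the solutions of an arbitrary system of linear inequalities over a product space, up to a slack governed by the Euclidean lengths of the columns.

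Section 2 discusses earlier work. Section 3 defines the distribution and states the main result (Theorem 3.3). Section 4 proves the log-concavity theorem (Theorem 4.1), derives the sampler (Algorithm 1), and extends it to prefixes (Theorem 4.10). Section 5 gives lower bounds, and Section 6 lists limitations and open problems.

## 2 Related Work

Celis, Straszak and Vishnoi [CSV18] studied optimal rankings under representation constraints. They showed that feasibility is NP-hard once an item can belong to three groups. Singh, Kempe and Joachims [SKJ21] modelled uncertain merit, with a notion of individual fairness. For disjoint groups, [GMDL23] combines individual fairness with ex-post group fairness. The model of [GBDL23] first assigns ranks to groups and then runs a Plackett–Luce model inside each group, which differs from conditioning one model on fairness.

On the sampling side, the random walk of [GDL22] follows Kannan and Vempala [KV97]. It needs a polytope that contains a large ball, so it does not apply to a $0/1$ choice for each item. The algorithms for multidimensional knapsack [Dye03, MS04] are polynomial for a fixed number of constraints. The recent algorithms for common bases of two matroids [CL26, Ope26] can treat exact bounds for two attributes that each partition the items, but not for three.

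Discrepancy theory provides selections that miss each bound by $O(\sqrt{\Delta\log \ell})$ [Ban98], and the Gram–Schmidt walk finds random ones with prescribed marginals [BDGL18]. These methods do not sample from a given conditional distribution or estimate the probability of the constraints.

For two-valued items, conditioning on a noisy sum gives an Ising model. The spectral criteria of [BB19, EKZ22] would require noise whose variance is of the order of the largest group size, or more. The algorithms of [KLR22, AKV24] allow a few outlying eigenvalues. We need variance $O(\Delta\log N)$, whatever the spectrum. A logarithm of the same kind appears in the smoothing of lattices [MR07].

Our proof borrows several ideas. Fourier integrals at a maximum-entropy tilt are used for counting in [BH10]. Representing an oscillatory integral by a complex random process goes back to Parisi [Par83], and high-dimensional contour deformations appear in [SW99]. Our recursion is a complex analogue of the optimal drift in [BD98]. We control it by monotonicity, as is done for forward–backward equations [HP95]. The final step from variances to mixing is the spectral independence argument [AL20, ALO20, CE22].

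## 3 Group Fairness under Noisy Scores

There are $n$ items and $\ell$ groups $A_1,\dots,A_\ell\subseteq[n]$. Each item lies in at most $\Delta\ge1$ groups. We use $a$ for items, $i$ for ranks and $j$ for groups.

Item $a$ has a random score $\omega_a$ with law $\mu_a$, given by a finite list of values and rational probabilities. The scores are independent, with joint law $\mu$. Breaking ties by the index of the item, we may assume that different items have disjoint sets of possible scores. A *profile* $\omega=(\omega_1,\dots,\omega_n)$ determines a top-$k$ ranking. Its *cutoff* is the $k$-th largest score. Its *representation* $x(\omega)$ lists the number of members of each group in the top $k$.

Given bounds $L_j,U_j$ and a real number $\delta$, let
$$\mathcal F_\delta=\{\omega:\ L_j-\delta\le x_j(\omega)\le U_j+\delta\ \text{ for all } j\in[\ell]\}.$$
The group-fair profiles form the set $\mathcal F_0$.

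### 3.1 The Conditioned Ranking

We ask for two properties of a distribution over profiles.

**Axiom 3.1 (Ex-post fairness).** Only profiles in $\mathcal F_0$ are sampled.

**Axiom 3.2 (Consistency with the evidence).** On $\mathcal F_0$, probabilities are proportional to those of $\mu$.

If $\mu(\mathcal F_0)>0$, the axioms force the distribution $\mathcal D=\mu(\,\cdot\mid\mathcal F_0)$. In particular, every comparison that is certain under the model is respected. Unlike the distribution of [GDL22], $\mathcal D$ need not make all fair representations equally likely, since the model may carry information about them.

Deciding whether $\mathcal D$ exists is NP-hard. Our main theorem shows that the difficulty lies entirely near the boundary of $\mathcal F_0$. We write $\mu(w)$ for the mean of $w$ under $\mu$.

**Theorem 3.3.** There are a universal constant $C$ and a randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, with the following guarantee. Let $\delta=C\sqrt\Delta\log(n+\ell)$. With probability at least $1-\varepsilon$, the algorithm

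1. fixes a weight $w$, depending only on the cutoff and the representation, with $\mathbf 1_{\mathcal F_0}\le w\le\mathbf 1_{\mathcal F_\delta}$;
2. computes $\mu(w)$ within a factor $1\pm\varepsilon$;
3. unless $\mu(w)=0$, samples from $\mathcal D_w=w\mu/\mu(w)$ within total variation distance $\varepsilon$.

It never outputs a profile outside $\mathcal F_\delta$.

**Corollary 3.4.** With the same $\delta$ and up to error $\varepsilon$, the following can be done in polynomial time.

1. If $\mu(\mathcal F_{-\delta})>0$, sample from a distribution that satisfies Axiom 3.1, is proportional to $\mu$ on $\mathcal F_{-\delta}$, and gives every profile probability at most $\mu(\omega)/\mu(\mathcal F_{-\delta})$.
2. Sample from $\mathcal D$ itself, if $\mu(\mathcal F_\delta)/\mu(\mathcal F_0)$ is polynomially bounded.
3. Compute, to relative accuracy, a number between $\mu(\mathcal F_0)$ and $\mu(\mathcal F_\delta)$.

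*Proof.* For the first claim, apply the theorem to the bounds $L_j+\delta$ and $U_j-\delta$. For the second, reject samples outside $\mathcal F_0$, on which $w=1$. For the third, take $\mu(w)$. ∎

Once the cutoff is fixed, the representation is a sum of independent vectors of length at most $\sqrt\Delta$, subject to one cardinality constraint. The next section is about such sums.

## 4 Sampling under Linear Constraints

### 4.1 Log-Concavity of a Noisy Sum

Let $\omega_1,\dots,\omega_n$ be independent, with $\omega_a$ taking values in a finite set $\Omega_a$. Let $N\ge\max\{2,\sum_a|\Omega_a|\}$. Given maps $X_a:\Omega_a\to\mathbb R^d$, put $S=\sum_aX_a(\omega_a)$. *Glauber dynamics* repeatedly picks a uniformly random item and resamples its value given all the others.

**Theorem 4.1.** There is a universal constant $c_0>0$ with the following property. Suppose that the image of each $X_a$ has Euclidean diameter at most $c_0/\sqrt{\log N}$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^d$. Then

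(a) $S+G$ has a log-concave density;

(b) for every convex set $K$ with nonempty interior, Glauber dynamics for the law of $\omega$ given $S+G\in K$ has spectral gap at least $1/(2n^{3/2})$.

We use four standard facts in this section.

- **(F1)** [BGL14] If $h$ is $1$-Lipschitz, then $\Pr[|h(G)-\mathbb Eh(G)|>t]\le2e^{-t^2/2}$. If $Y$ has a log-concave density relative to the law of $G$, then $\mathbb Ee^{v\cdot(Y-\mathbb EY)}\le e^{|v|^2/2}$.
- **(F2)** [Pré73] Marginals of log-concave functions are log-concave.
- **(F3)** [BL76] If $Y$ has density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succ0$, then $\operatorname{Var}h(Y)\le\mathbb E[\nabla h^{\top}(\nabla^2V)^{-1}\nabla h]$.
- **(F4)** [LV06] Suppose that a polyhedron contains a given unit ball at polynomial distance from the origin. Then, in polynomial time, one can estimate its standard Gaussian measure and sample from the restricted Gaussian, with inverse-polynomial relative and total variation errors respectively.

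#### 4.1.1 Overview of the proof of Theorem 4.1

Let $\pi_y$ be the law of $\omega$ given $S+G=y$, and write $\mathbb E_y,\operatorname{Var}_y,\operatorname{Cov}_y$ for its moments. The density of $S+G$ is proportional to $e^{-|y|^2/2}Z(y)$, where
$$Z(y)=\mathbb E\,e^{y\cdot S-|S|^2/2},\qquad \nabla^2\log Z(y)=\operatorname{Cov}_y(S).$$
Part (a) therefore says that $\operatorname{Cov}_y(S)\preceq I$. We prove a stronger inequality (Lemma 4.7), which also gives (b).

Fourier inversion writes $Z(y)$ as the mean of $\prod_a\mathbb E_{\omega_a}e^{(y+\mathrm iG)\cdot X_a}$. The product is well behaved when all phases $G\cdot X_a$ are small, which happens with high probability. However, the mean can be exponentially smaller than the integrand, so the remaining event cannot simply be discarded.

Instead, we build a complex random process whose drift cancels the oscillation. The drift is monotone, so the process is as concentrated as a Gaussian (Lemmas 4.2 and 4.4). It defines a candidate $\Phi_0$ for $\log Z$. We show that $e^{\Phi_0}$ nearly satisfies the recursion obtained by fixing one item. This recursion has *positive* coefficients, so relative errors only add up (Lemma 4.5). The variance bound then follows from monotonicity (Lemma 4.6).

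#### 4.1.2 Proof of Theorem 4.1

Translate each $X_a$ so that it takes the value $0$. Then $|X_a|\le\rho:=c_0/\sqrt{\log N}\le1/3$. Directions orthogonal to all the values play no role, so we may assume $d<N$. Lemmas 4.2–4.6 use only $d\le N$.

We call a quantity *negligible*, and write $\mathrm{negl}$, if its absolute value is at most $N^{-c/c_0^2}$ for a universal $c>0$ and all sufficiently small $c_0$. This property survives multiplication by $N^{O(1)}$ and taking fixed positive powers. All estimates below are uniform in $y$ and in the laws $\mu_a$.

For $z,z'\in\mathbb C^d$, write $z\cdot z'=\sum_jz_jz'_j$ and $\langle z,z'\rangle=\operatorname{Re}(\bar z\cdot z')$. Put $\alpha=10^{-3}$ and
$$\mathcal T=\{\theta\in\mathbb C^d:\ |\operatorname{Im}\theta\cdot X_a(o)|\le\alpha\ \text{ for all } a \text{ and } o\in\Omega_a\}.$$
This set is closed and convex. Let $P$ be the Euclidean projection onto it.

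A *model* is a product measure obtained by replacing some of the $\mu_a$ by point masses. We use the same $\mathcal T$ for all models. For a model and $\theta\in\mathcal T$, define
$$\phi_a(\theta)=\mathbb Ee^{\theta\cdot X_a},\qquad \Lambda(\theta)=\sum_a\log\phi_a(\theta),\qquad p_{a,o}(\theta)=\frac{\mu_a(o)e^{\theta\cdot X_a(o)}}{\phi_a(\theta)}.$$
Every term of $\phi_a$ has argument in $[-\alpha,\alpha]$. Hence $\Lambda$ is holomorphic near $\mathcal T$, $|\arg p_{a,o}|\le2\alpha$, $\sum_o|p_{a,o}|\le2$ and $|\nabla\Lambda|\le n$. Also,
$$\nabla^2\Lambda=\sum_eh_eD_eD_e^{\top},$$
where $e=(a,\{o,o'\})$ runs over pairs of values of one item, $h_e=p_{a,o}p_{a,o'}$, and $D_e=X_a(o)-X_a(o')$.

**Lemma 4.2.** Let $\theta,\theta'\in\mathcal T$, and put $F=\nabla\Lambda(\theta')-\nabla\Lambda(\theta)$. Let $H_e$ be the average of $h_e$ on the segment $[\theta,\theta']$. For every $v\in\mathbb C^d$,
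$$|v\cdot F|^2\le\frac{\langle F,\theta'-\theta\rangle}{\cos4\alpha}\sum_e|H_e|\,|v\cdot D_e|^2. \tag{1}$$
Moreover, the map $u(\theta)=\nabla\Lambda(P\theta)+n(\theta-P\theta)$ satisfies
$$|u(\theta')-u(\theta)|^2\le2n\,\langle u(\theta')-u(\theta),\theta'-\theta\rangle\qquad\text{for all }\theta,\theta'\in\mathbb C^d. \tag{2}$$

*Proof.* Put $\xi=\theta'-\theta$. Then $F=\sum_eH_e(D_e\cdot\xi)D_e$ and $\langle F,\xi\rangle=\sum_e\operatorname{Re}H_e\,|D_e\cdot\xi|^2$. Since $|\arg H_e|\le4\alpha$, Cauchy–Schwarz gives (1). We have $\sum_e|H_e|\le2n$ and $|D_e|\le1/3$, so (1) implies $|F|^2\le n\langle F,\xi\rangle$.

For arbitrary $\theta,\theta'$, let $F$, $\xi$ and $\chi$ be the increments of $\nabla\Lambda\circ P$, $P$ and $I-P$. A projection onto a convex set satisfies $\langle\xi,\chi\rangle\ge0$. Therefore
$$\langle F+n\chi,\xi+\chi\rangle\ge\frac{|F|^2}n+\langle F,\chi\rangle+n|\chi|^2\ge\frac{|F+n\chi|^2}{2n}.\qquad∎$$

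**The recursion.** Choose an integer $T$ so large that $\tau=1/T$ is negligible and $2n\tau<1$. Write $(Qh)(z)=\mathbb Eh(z+\mathrm i\sqrt\tau G)$. Start with
$$u_T=u,\qquad \Phi_T=\Lambda\circ P,\qquad b_T(\theta)=n(1+|\operatorname{Im}\theta|)\,\mathbf 1[\theta\notin\mathcal T].$$
For $t=T,\dots,1$, put $J_t=(I+\tau Qu_t)^{-1}$ and
$$u_{t-1}=(Qu_t)\circ J_t,\qquad \Phi_{t-1}=(Q\Phi_t)\circ J_t+\frac\tau2\,u_{t-1}\cdot u_{t-1},\qquad b_{t-1}=(Qb_t)\circ J_t.$$

If $u_t$ satisfies (2), then so does $Qu_t$, by Jensen's inequality. In particular, $Qu_t$ is monotone and $2n$-Lipschitz. Thus $J_t$ exists by the contraction principle, and it is $1$-Lipschitz by monotonicity. Since $\theta=J_t\theta+\tau u_{t-1}(\theta)$, the map $u_{t-1}$ again satisfies (2).

All these functions have polynomial growth. The maps $u_t,J_t,\Phi_t$ commute with complex conjugation, so they are real at real points.

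The next lemma says that $u_t$ is the complex gradient of $\Phi_t$, up to an error $b_t$.

**Lemma 4.3.** For every Lipschitz curve $\gamma:[0,1]\to\mathbb C^d$,
$$\Big|\Phi_t(\gamma(1))-\Phi_t(\gamma(0))-\int_0^1u_t(\gamma)\cdot\dot\gamma\Big|\le\int_0^1b_t(\gamma)\,|\dot\gamma|.$$
The same holds for $(Q\Phi_t,Qu_t,Qb_t)$.

*Proof.* For $t=T$, put $\sigma=P\gamma$. The expression inside the absolute value is the integral of
$$\nabla\Lambda(\sigma)\cdot(\dot\sigma-\dot\gamma)-n(\gamma-\sigma)\cdot\dot\gamma.$$
This vanishes almost everywhere on the set where $\gamma=\sigma$. Elsewhere its modulus is at most $b_T(\gamma)|\dot\gamma|$, because $I-P$ is $1$-Lipschitz and $|\gamma-\sigma|\le|\operatorname{Im}\gamma|$.

Averaging over translated curves passes the inequality to $(Q\Phi_t,Qu_t,Qb_t)$. To pass to $t-1$, apply it to $\sigma=J_t\gamma$, which has $|\dot\sigma|\le|\dot\gamma|$. With $q=u_{t-1}(\gamma)$ we have $\gamma=\sigma+\tau q$, and so
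$$\int_0^1q\cdot\dot\gamma=\int_0^1q\cdot\dot\sigma+\frac\tau2\big[q\cdot q\big]_0^1.$$
The last term cancels the extra term in the definition of $\Phi_{t-1}$. ∎

**The process.** Let $G_1,\dots,G_T$ be independent standard Gaussian vectors. Starting from $\theta_0=y\in\mathbb R^d$, put
$$\theta_t=J_t\theta_{t-1}+\mathrm i\sqrt\tau G_t=\theta_{t-1}-\tau u_{t-1}(\theta_{t-1})+\mathrm i\sqrt\tau G_t.$$
By construction, $u_t(\theta_t)$ is a martingale.

Call a random point $\xi=\xi(G_1,\dots,G_t)$ *admissible at time $t$* if it is $\sqrt\tau$-Lipschitz in each argument, and negating all its arguments conjugates it. Real constants are admissible. Admissibility is preserved by convex combinations, by the maps $J_s$ of *any* model, and by adding $\mathrm i\sqrt\tau G_{t+1}$, which advances the time.

**Lemma 4.4.** Let $\xi$ be admissible at time $t$. Then $\mathbb E\xi$ is real. Except with negligible probability,
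$$|(\xi-\mathbb E\xi)\cdot X_a(o)|\le\alpha/2\quad\text{for all }a,o. \tag{3}$$
In every model, the $L^4$ norm $\|b_t(\xi)\|_4$ is negligible.

*Proof.* The mean is real by symmetry. Since $T\tau=1$, Cauchy–Schwarz shows that $\xi$ is a $1$-Lipschitz function of $(G_1,\dots,G_t)$. By (F1), condition (3) fails with probability at most $4N\exp(-\alpha^2/(16\rho^2))$, which is negligible.

Condition (3) implies $\xi\in\mathcal T$, and (F1) gives $\mathbb E|\operatorname{Im}\xi|^8\le N^{O(1)}$. This proves the last claim for $t=T$. For smaller $t$, continue the process from $\xi$ to an admissible point $\xi_T$. Then $b_t(\xi)$ is a conditional expectation of $b_T(\xi_T)$, and Jensen's inequality applies. ∎

We will use one elementary estimate. If $m$ is real and $|(\theta-m)\cdot X_a(o)|\le\alpha$ for all $a,o$, then $\theta\in\mathcal T$ and
$$|p_{a,o}(\theta)-p_{a,o}(m)|\le3\alpha\,p_{a,o}(m). \tag{4}$$

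**Lemma 4.5.** For every real $y$, we have $\Phi_0(y)=\log Z(y)+\mathrm{negl}$. Moreover, with $m=\mathbb E\theta_T$,
$$|\pi_y(\omega_a=o)-p_{a,o}(m)|\le4\alpha\,p_{a,o}(m).$$

*Proof.* Fix a model. Use primes for the model in which item $a$ is also fixed to a value $o$, and let $\theta_t$ be the process of the unprimed model.

**The drifts are close.** We claim that $\sup|u'_t-u_t|\le1$ for all $t$. At time $T$ the difference is at most $3\rho$. For the inductive step, let $z=J_t\theta$, $z'=J'_t\theta$ and $\beta=u'_{t-1}(\theta)-u_{t-1}(\theta)$. Then $z-z'=\tau\beta$. By monotonicity of $Qu_t$,
$$\tau|\beta|^2=\langle z-z',Qu'_t(z')-Qu_t(z)\rangle\le\langle z-z',Qu'_t(z')-Qu_t(z')\rangle\le\tau|\beta|.$$

**One step.** Put $W_t=\Phi'_t-\Phi_t$, and take $z,z',\beta$ as above at the point $\theta_{t-1}$. Write $q'=Qu'_t(z')$, so that $Qu_t(z)=q'-\beta$. Given the past, the mean of $W_t(\theta_t)-W_{t-1}(\theta_{t-1})$ is
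$$Q\Phi'_t(z)-Q\Phi'_t(z')-\tau q'\cdot\beta+\frac\tau2\,\beta\cdot\beta=\frac\tau2\,\beta\cdot\beta+R_t.$$
Lemma 4.3 on the segment $[z',z]$ gives
$$|R_t|\le n\tau^2+\tau\int_0^1Qb'_t(z'+s\tau\beta)\,ds.$$
The points of this segment are admissible at time $t-1$. Hence $\|R_t\|_2\le\tau\cdot\mathrm{negl}$ by Lemma 4.4.

Next apply Lemma 4.3, for both models, on the segment from $z$ to $\theta_t=z+\mathrm i\sqrt\tau G_t$. Its points are admissible at time $t$. Along it, $u'_t-u_t$ differs from $\beta$ by $O(n\sqrt\tau(|G_t|+\sqrt d))$. Therefore
$$W_t(\theta_t)=W_t(z)+\mathrm i\sqrt\tau\,\beta\cdot G_t+R'_t,\qquad\|R'_t\|_2\le\sqrt\tau\cdot\mathrm{negl}.$$

**All steps.** After subtracting their conditional means, the $R'_t$ are orthogonal in $L^2$. Writing $\beta_t$ for the value of $\beta$ in step $t$, we obtain
$$W_T(\theta_T)-W_0(y)=M+R,\qquad M=\sum_{t=1}^T\Big(\mathrm i\sqrt\tau\,\beta_t\cdot G_t+\frac\tau2\,\beta_t\cdot\beta_t\Big),$$
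where $\|R\|_2$ is negligible. Each $\beta_t$ depends only on the past, and $|\beta_t|\le1$. Integrating one Gaussian at a time gives $\mathbb Ee^M=1$ and $\mathbb E|e^M|^2\le e$.

Let $\mathcal G$ be the event that $\theta_T$ satisfies (3) and that $|R|\le\|R\|_2^{1/2}$ for every choice of $(a,o)$. Its complement has negligible probability. By Cauchy–Schwarz, $\mathbb E[e^{M+R}\mathbf 1_{\mathcal G}]=1+\mathrm{negl}$. On $\mathcal G$ we have $\mu_a(o)e^{W_T(\theta_T)}=p_{a,o}(\theta_T)$, so
$$\mathbb E[p_{a,o}(\theta_T)\mathbf 1_{\mathcal G}]=(1+\mathrm{negl})\,\mu_a(o)\,e^{\Phi'_0(y)-\Phi_0(y)}. \tag{5}$$
Sum over $o$. Since $\sum_op_{a,o}=1$ and the exponentials on the right are positive,
$$e^{\Phi_0(y)}=(1+\mathrm{negl})\sum_o\mu_a(o)\,e^{\Phi'_0(y)}. \tag{6}$$

**All items fixed.** Suppose that $S=s$ is deterministic. Then $\Phi_T(\theta)=s\cdot P\theta$ and $u_T(\theta)=s+n(\theta-P\theta)$. By Lemma 4.4, $\theta_T-P\theta_T$ is negligible in $L^2$. By the martingale property, so is every $u_t(\theta_t)-s$. Thus $\mathbb E\theta_T=y-s+\mathrm{negl}$, and
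$$\Phi_0(y)=\mathbb E\Phi_T(\theta_T)+\frac\tau2\sum_{t<T}\mathbb E\,u_t(\theta_t)\cdot u_t(\theta_t)=y\cdot s-\frac{|s|^2}2+\mathrm{negl}.$$

Applying (6) to the $n$ items in turn proves the first claim for every model. The right side of (5) is therefore $(1+\mathrm{negl})\pi_y(\omega_a=o)$, and (4) gives the second claim. ∎

**Lemma 4.6.** For all $y,v,v'\in\mathbb R^d$,
$$\operatorname{Var}_y\big((v+v')\cdot S\big)\le|v|^2+1.1\sum_a\operatorname{Var}_y(v'\cdot X_a)+\mathrm{negl}\cdot(|v|^2+|v'|^2).$$

*Proof.* Assume $|v|^2+|v'|^2=1$. Put $h=v+v'$, $V=\sum_a\operatorname{Var}_y(v'\cdot X_a)$ and $B=|v|^2+1.1V$.

For $0<|r|\le\alpha/4$, run processes $\theta_t$ and $\tilde\theta_t$ from $y$ and $y+rh$ with the same noise. Let
$$\xi_t=\frac{\tilde\theta_t-\theta_t}r,\qquad\eta_t=\frac{u_t(\tilde\theta_t)-u_t(\theta_t)}r.$$
Then $|\xi_t|\le2$, and $\eta_t$ is a martingale with $|\eta_t|\le4n$. Put $D=h\cdot\eta_0$ and $\Xi=\mathbb E\langle\eta_T,\xi_T\rangle$. The integrand defining $\Xi$ is nonnegative by (2). Since $\xi_T=h-\tau\sum_{t<T}\eta_t$,
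$$D=\Xi+\tau\sum_{t<T}\mathbb E|\eta_t|^2\ge\Xi+|\eta_0|^2. \tag{7}$$

If $\theta_T$ satisfies (3), then (4) applies on the whole segment $[\theta_T,\tilde\theta_T]$. Together with Lemma 4.5, it gives
$$|H_e|/\cos4\alpha\le1.1\,\pi_y(\omega_a=o)\,\pi_y(\omega_a=o').$$
So (1) yields $|v'\cdot\eta_T|^2\le1.1V\langle\eta_T,\xi_T\rangle$ on this event. Taking expectations and using (7),
$$D=v\cdot\eta_0+\mathbb E\,v'\cdot\eta_T\le|v||\eta_0|+\sqrt{1.1V\,\Xi}+\mathrm{negl}\le\sqrt{BD}+\mathrm{negl}.$$
Hence $D\le B+\mathrm{negl}$.

The function $b_0$ is negligible at real points. Integrating the bound on $D$ with Lemma 4.3, and then applying Lemma 4.5, gives
$$\log Z(y+rh)+\log Z(y-rh)-2\log Z(y)\le Br^2+\mathrm{negl}.$$
The second derivative of $r\mapsto\log Z(y+rh)$ at zero is $\operatorname{Var}_y(h\cdot S)$. Its third derivative is a third central moment of $h\cdot S$, and so is bounded by $n^3$. Therefore $\operatorname{Var}_y(h\cdot S)\le B+n^3|r|+\mathrm{negl}/r^2$. Choose $r$ to be the cube root of the negligible bound. ∎

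We now remove the error term and allow arbitrary functions of the items.

**Lemma 4.7.** We have $\operatorname{Cov}_y(S)\preceq(1-\frac1{2n})I$. Moreover, for all $v\in\mathbb R^d$ and all $f=\sum_af_a(\omega_a)$,
$$\operatorname{Var}_y(f+v\cdot S)\le\frac32\sum_a\operatorname{Var}_y(f_a)+|v|^2. \tag{8}$$

*Proof.* Put $\lambda=1/(2n)$. Lemma 4.6 for the pair $((1-\lambda)v,\lambda v)$ gives
$$\operatorname{Var}_y(v\cdot S)\le\big((1-\lambda)^2+1.1\lambda^2n\rho^2+\mathrm{negl}\big)|v|^2\le\big(1-\tfrac1{2n}\big)|v|^2.$$

**Pairs of items.** For $a\ne a'$, let $\psi$ be the density of $S+G-X_a-X_{a'}$. The first claim gives $-I\preceq\nabla^2\log\psi\preceq0$. Hence $\psi(y-X_a-X_{a'})$ is within a factor $e^{\pm\rho^2}$ of $\psi(y-X_a)\psi(y-X_{a'})/\psi(y)$. The joint law of the two items under $\pi_y$ is thus at most $e^{4\rho^2}\le2$ times the product of their marginals. For all functions $g,g'$, it follows that
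$$|\operatorname{Cov}_y(g(\omega_a),g'(\omega_{a'}))|\le\mathbb E_y|g|\;\mathbb E_y|g'|. \tag{9}$$

**Rare values.** Let $V=\sum_a\operatorname{Var}_y(f_a)$. Assume $\mathbb E_yf_a=0$ and $V+|v|^2=1$. Let $\kappa^5$ be the negligible bound of Lemma 4.6 with $2c_0$ in place of $c_0$.

Write $f_a=g_a+r_a$, where $r_a$ is the restriction of $f_a$ to values of $\pi_y$-probability below $\kappa^2$. Then $|g_a|\le1/\kappa$ and $\sum_a\mathbb E_y|r_a|\le\kappa\sqrt N$. Put $g=\sum_ag_a$. Expanding the variance and using (9), $g_ar_a=0$ and $|v\cdot S|\le n$, we get
$$\operatorname{Var}_y(f+v\cdot S)\le\operatorname{Var}_y(g+v\cdot S)+\sum_a\mathbb E_yr_a^2+\mathrm{negl}.$$

**Other values.** The vectors $(X_a,\kappa^2g_a)\in\mathbb R^{d+1}$ have diameter at most $2\rho$. Their conditional law at $(y,0)$ has density proportional to $e^{-\kappa^4g^2/2}$ relative to $\pi_y$. This density is $1+\mathrm{negl}$, so all variances change by factors $1+\mathrm{negl}$. Apply Lemma 4.6 to these vectors, with $(v,0)$ and $(0,\kappa^{-2})$. This gives
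$$\operatorname{Var}_y(g+v\cdot S)\le|v|^2+1.1\sum_a\mathbb E_yg_a^2+\mathrm{negl}.$$
We have $\sum_a\mathbb E_y(g_a^2+r_a^2)=V$. By homogeneity, for all $f$ and $v$,
$$\operatorname{Var}_y(f+v\cdot S)\le1.2\,V+\big(1+\tfrac1{10n}\big)|v|^2.$$

Finally, apply this inequality with $(1-\lambda)v$ in place of $v$, and $f_a+\lambda v\cdot X_a$ in place of $f_a$. The left side is unchanged, and the new value of $V$ is at most $1.2V+|v|^2/(6n)$. The right side is then at most $1.44V+|v|^2$. ∎

*Proof of Theorem 4.1.* The matrix $H(y)=I-\operatorname{Cov}_y(S)$ is positive definite by Lemma 4.7. This proves (a).

For (b), let $\pi$ be the law of $\omega$, and $Y$ the vector $S+G$, under the conditioning $S+G\in K$. For $f=\sum_af_a$, the gradient of $y\mapsto\mathbb E_yf$ is $c(y)=\operatorname{Cov}_y(S,f)$. Taking $v=H^{-1}c$ in (8) gives
$$\operatorname{Var}_yf+c^{\top}H^{-1}c\le\frac32\sum_a\operatorname{Var}_yf_a.$$
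By (F3) and the law of total variance,
$$\operatorname{Var}_\pi f\le\mathbb E\big[\operatorname{Var}_Yf+c^{\top}H^{-1}c\big]\le\frac32\sum_a\operatorname{Var}_\pi f_a.$$

Let $h$ be any function of $\omega$, and take $f_a=\mathbb E_\pi[h\mid\omega_a]$. Then $\sum_a\operatorname{Var}_\pi f_a=\operatorname{Cov}_\pi(h,f)$, so Cauchy–Schwarz gives $\sum_a\operatorname{Var}_\pi f_a\le\frac32\operatorname{Var}_\pi h$.

The same bound holds after any items are fixed. When $m$ items are free, revealing a uniformly random one therefore leaves, in expectation, at least a fraction $1-\frac3{2m}$ of the variance. Consequently,
$$\frac1n\sum_a\mathbb E_\pi\operatorname{Var}(h\mid\omega_{-a})\ge\prod_{m=2}^n\Big(1-\frac3{2m}\Big)\operatorname{Var}_\pi h.$$
The left side is the Dirichlet form of Glauber dynamics. The product equals $\frac2{2n-1}\binom{2n}n4^{-n}$, which is at least $1/(2n^{3/2})$. ∎

**Remark.** The same gap holds for $\pi_y$. In particular, it holds for every Ising model whose interaction matrix $J$ has zero diagonal and $\lambda_{\max}(J)\le c/\log(2n)$, for a small universal $c$. The external field and the negative eigenvalues are arbitrary. To see this, take $X_a=\pm q_a$, where the $q_a$ have Gram matrix $\lambda_{\max}(J)I-J$.

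### 4.2 From a Noisy Sum to Ex-Post Guarantees

Conditioning on $S+G\in K$ does not by itself keep $S$ near $K$. If the model strongly resists the constraints, the noise will satisfy them instead. We prevent this by shifting the noise until its *conditional* mean is small.

Let $K_\delta=\{s:\ v_j\cdot s\le b_j+\delta\text{ for all }j\}$, with at most $N$ constraints and $|v_j|\le1$. We also allow one exact constraint $E=\{\sum_ac_a(\omega_a)=k\}$, where each $c_a$ takes values in $\{0,1\}$. All data are rational.

**Theorem 4.8.** Suppose that the image of each $X_a$ has diameter at most $R$, and let $\delta=CR\log N$ for a large universal $C$. In time polynomial in the input size and $1/\varepsilon$, and with probability at least $1-\varepsilon$, one can fix a function $w$ with $\mathbf 1_{K_0}\le w\le\mathbf 1_{K_\delta}$ and estimate the total mass of $\mathbf 1_E\,w(S)\,\mu$ within a factor $1\pm\varepsilon$. If this mass is positive, one can sample from the normalized measure within total variation distance $\varepsilon$.

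Translate each $X_a$ so that it takes the value $0$. Rescale all lengths so that the diameters are at most $c_0/\sqrt{2\log N}$. For a large universal $C_1$, put
$$r=C_1\sqrt{\log N},\qquad B=\{z:\ |v_j\cdot z|\le r\text{ for all }j\},\qquad p_0=\prod_a\min_{o:\,\mu_a(o)>0}\mu_a(o).$$
Take $\omega\sim\mu$ and $\zeta\sim\mathcal N(\nu,I)$ independently. Let $\mathbb P_\nu$ be their law conditioned on $E$ and on $S+\zeta\in K_r$.

> **Algorithm 1: Sampling with a blurred boundary**
>
> 1. If $\mu(E)=0$, or $K_0$ misses the convex hull of the possible values of $S$, report mass zero. Otherwise set $\nu:=0$.
> 2. Compute an estimate $\hat m$ of $\mathbb E_\nu\zeta$ within distance $1/2$.
> 3. If $|\hat m|\ge2$, set $\nu:=\nu-\hat m/(r^2|\hat m|)$ and return to Step 2. If this happens more than $r^2\log(2/p_0)$ times, report mass zero.
> 4. Draw $(\omega,\zeta)$ from $\mathbb P_\nu$ until $\zeta\in B$, and output $\omega$.

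The convex hull test in Step 1 is a linear program. Afterwards, $K_r$ contains a unit ball near the origin, and $|\nu|$ stays polynomially bounded. So (F4) applies, and every profile in the support of $\mu$ has $\Pr[S+\zeta\in K_r\mid\omega]\ge e^{-\mathrm{poly}}$.

**Lemma 4.9.** For polynomially bounded $\nu$, one can approximately sample from $\mathbb P_\nu$ and estimate the probability of its conditioning event in polynomial time. For every $\nu$ and $|v|\le1$,
$$\operatorname{Var}_\nu(v\cdot\zeta)\le r^2,\qquad\mathbb P_\nu\big[|v\cdot(\zeta-\mathbb E_\nu\zeta)|>r-3\big]\le\frac1{2N}.$$

*Proof.* Put $\Sigma=\sum_ac_a$. Let $\pi^s$ be the product measure proportional to $e^{s\Sigma}\mu$, conditioned on $S+\zeta\in K_r$. Conditioning further on $E$ gives $\mathbb P_\nu$, whatever the value of $s$.

By Theorem 4.1(b), Glauber dynamics samples $\omega$ from $\pi^s$ in polynomial time when $s$ is polynomially bounded. We compute its update probabilities, and then sample $\zeta$ given $\omega$, using (F4). Fixing items preserves the form of the problem, so its normalizing constant can also be estimated [JVV86].

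Let $s$ increase through the multiples of $1/(2n)$ in a symmetric interval of polynomial length. Since $\pi^0(E)\ge e^{-\mathrm{poly}}$, we have $\pi^s(\Sigma\le k)\ge1/2$ at the left end and $\pi^s(\Sigma\ge k)\ge1/2$ at the right end. One step changes probabilities by a factor at most $e^{1/2}$. So some $s$ has $\pi^s(\Sigma\ge k)\ge1/2$ and $\pi^s(\Sigma\le k)\ge1/4$.

For this $s$, either $\pi^s(E)\ge1/8$, or $\{\Sigma<k\}$ has probability in $[1/8,1/2]$. Every Glauber move that leaves this set enters $E$. In both cases, the spectral gap gives $\pi^s(E)\ge1/(20n^{3/2})$. We can find an $s$ achieving half this probability by trying the whole grid, and then impose $E$ by rejection. This proves the first claim. For arbitrary $\nu$, the same argument on a longer interval shows that a suitable $s$ exists.

Write $\zeta=\nu+(G'+G'')/\sqrt2$, with $G'$ and $G''$ independent standard Gaussians before conditioning. Under $\pi^s$, the density of $G'$ relative to the Gaussian is proportional to
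$$g\mapsto\Pr\big[S+G''/\sqrt2\in K_r-\nu-g/\sqrt2\big],$$
where $S$ has the tilted product law. This function is log-concave by Theorem 4.1(a) and (F2). The same holds for $G''$.

By (F1) and Cauchy–Schwarz, $v\cdot\zeta$ deviates from its $\pi^s$-mean by more than $t$ with probability at most $2e^{-t^2/4}$. After conditioning on $E$, the bound becomes $40n^{3/2}e^{-t^2/4}$. Thus the mean moves by $O(\sqrt{\log N})$, and both estimates follow when $C_1$ is large. ∎

*Proof of Theorem 4.8.* Let $G$ be a standard Gaussian vector, and put
$$\Psi(\nu)=\log\mathbb E\big[e^{\nu\cdot G}\,\mathbf 1_E\,\mathbf 1[S+G\in K_r]\big].$$
Then $\Psi(0)\le0$ and $\nabla\Psi(\nu)=\mathbb E_\nu\zeta$. By Lemma 4.9, $\nabla^2\Psi\preceq r^2I$, and Step 2 needs only polynomially many samples. Each move in Step 3 lowers $\Psi$ by at least $(\frac32-\frac12)/r^2=1/r^2$.

Suppose that some profile of positive probability lies in $E$ and has $S\in K_0$. The set $B$ is symmetric, has Gaussian measure at least $1/2$, and satisfies $K_0+B\subseteq K_r$. Therefore
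$$\Psi(\nu)\ge\log\big(p_0\,\mathbb E[e^{\nu\cdot G}\mathbf 1_B(G)]\big)\ge\log(p_0/2).$$
So the algorithm reports mass zero only when no such profile exists. In that case $w=\mathbf 1_{K_0}$ is a valid answer.

Otherwise the algorithm reaches Step 4 with $|\mathbb E_\nu\zeta|\le3$. Lemma 4.9 and a union bound give $\mathbb P_\nu[\zeta\in B]\ge1/2$. The output has law proportional to $\mathbf 1_Ew(S)\mu$, where
$$w(s)=\Pr_{\zeta\sim\mathcal N(\nu,I)}\big[s+\zeta\in K_r\ \big|\ \zeta\in B\big].$$
This function equals one on $K_0$ and vanishes outside $K_{2r}$. In the original units, $2r$ is $O(R\log N)$.

The total mass is $\Pr[E,\ S+\zeta\in K_r]\cdot\mathbb P_\nu[\zeta\in B]/\Pr[\zeta\in B]$. Each factor can be estimated by Lemma 4.9 or (F4). There are polynomially many subroutine calls, so inverse-polynomial errors in each of them suffice. ∎

*Proof of Theorem 3.3.* For each possible cutoff $t$, condition the unique item that can have score $t$ to have it. The bits $c_a=\mathbf 1[\omega_a\ge t]$ are independent, and the cutoff equals $t$ exactly when $\sum_ac_a=k$.

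Let $X_a$ be $c_a$ times the vector of group memberships of item $a$. Then $S$ is the representation. Apply Theorem 4.8 to the bits, with $R=\sqrt\Delta$, $N=2(n+\ell)$, and the bounds $L_j\le S_j\le U_j$.

This defines $w$ on the profiles with cutoff $t$, and estimates their contribution to $\mu(w)$. Choose $t$ in proportion to these estimates and sample the bits. Then sample each score from its law given its bit. Before returning the profile, check that it lies in $\mathcal F_\delta$. ∎

**Remark (Plackett–Luce).** This model sorts independent exponential clocks with rates $\lambda_a$, which do not have finite support. Given the full ranking, the spacings of the sorted clocks $t_1<\dots<t_n$ are independent exponentials. Their rates $R_1>\dots>R_n$ are the total weights of the items not yet ranked. In particular, $\mathbb E[R_it_i]\le n$.

Given any ranking, the following therefore hold except with probability $O(n\eta)$: the clock $t_k$ is separated from its neighbours by a factor $1+\eta$, and $\eta/R_1\le t_k\le n/(\eta R_k)$.

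Replace the cutoff by the $k$-th item and the cell of $t_k$ in a geometric grid of ratio $1+\eta$. Forbid other clocks in that cell. If the cell starts at $t$, require every item with $\lambda_at>n/\eta$ to ring before $t$. There are polynomially many cases. In each, the remaining items give independent bits with polynomially bounded log-probabilities. The proof above applies, and each ranking loses only an $O(n\eta)$ fraction of its probability.

### 4.3 Prefix fairness constraints

Let $x_j^{(i)}$ count the members of $A_j$ in the top $i$ ranks. Consider bounds
$$L_j(i)\le x_j^{(i)}\le U_j(i)\qquad(0\le i\le k),$$
with $L_j(0)\le0\le U_j(0)$. Assume that each $L_j$ is convex, each $U_j$ is concave, and all their increments lie in $[0,1]$. This includes proportional bounds such as $\alpha_ji-1\le x_j^{(i)}\le\beta_ji+1$. Define $\mathcal F_\delta$ by relaxing every bound by $\delta$.

**Theorem 4.10.** Let $N$ be $\ell$ plus the total number of possible scores. Theorem 3.3 holds for these constraints with $\delta=C\sqrt\Delta\log^2N$, except that $w$ may depend on the whole profile.

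*Proof.* We use the dyadic decomposition familiar from private counting [DNPR10]. Add the group $A_0=[n]$, and sort the possible scores. For every group $j$ and dyadic interval $I$ of this list, give $X_a$ the coordinate $\mathbf 1[a\in A_j,\ \omega_a\in I]$. These vectors have length $O(\sqrt{\Delta\log N})$. The number $n_j(s)$ of members of $A_j$ with score at least $s$ is a sum of $O(\log N)$ coordinates of $S$.

Fix the cutoff $t$ as before. The prefix constraints say that $L_j(n_0(s))\le n_j(s)\le U_j(n_0(s))$ for all $s\ge t$. Each $L_j$ is a maximum, and each $U_j$ a minimum, of at most $k$ affine functions with slopes in $[0,1]$. We therefore obtain $N^{O(1)}$ linear inequalities in $S$, with normals of length $O(\sqrt{\log N})$. Normalize them, apply Theorem 4.8, and combine the cutoffs as before. ∎

## 5 Lower Bounds

We first show that the slack in Theorem 3.3 is optimal up to its logarithm.

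**Proposition 5.1.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a constant $c'>0$ for which Theorem 3.3 fails with $\delta=c'\sqrt\Delta$.

*Proof.* Charikar, Newman and Nikolov [CNN11] proved the following. Given $O(m)$ subsets $A_j$ of $[m]$, it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt m)$.

Use these sets as groups, and add $m$ items that belong to no group. Put $k=m$ and $L_j=U_j=|A_j|/2$. Give each item one high and one low possible score, so that every $k$-set can be selected. Then $\Delta=O(m)$.

If the discrepancy is zero, then $\mu(\mathcal F_0)>0$. In the other case, $\mathcal F_\delta$ is empty when $c'$ is small. An estimate of $\mu(w)$ distinguishes the two cases. ∎

The noise in Theorem 4.1(a) cannot be reduced by more than a constant factor.

**Proposition 5.2.** Let $S$ be a sum of $n$ independent fair bits. If $S+\sigma G$ has a log-concave density, then $\sigma^2\ge(\log n)/(4\pi^2)$.

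*Proof.* A log-concave density $f$ on the line is unimodal, and it is bounded by the reciprocal of its standard deviation. So $\int|f'|=2\max f\le4/\sqrt n$. Since $S$ is an integer, integration by parts gives
$$e^{-2\pi^2\sigma^2}=\Big|\int e^{2\pi\mathrm iy}f(y)\,dy\Big|\le\frac1{2\pi}\int|f'|\le\frac1{\sqrt n}.\qquad∎$$

## 6 Conclusion

Independent scores can be conditioned on representation bounds for any number of overlapping groups, at the price of a slack of order $\sqrt\Delta$ times a logarithm. The reason is that a little Gaussian noise makes the distribution of group counts above any cutoff log-concave.

Several questions remain. We do not know the best logarithmic factor in the slack. Our prefix theorem needs convex lower bounds and concave upper bounds. Our proof needs independent scores, so it does not cover the Mallows model. Finally, we have not optimized the constants or the running time, and we report no experiments. The value of $c_0$ given by the proof is far too small to suggest a practical noise level.

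## Ethical Statement

Conditioning preserves the model's odds among fair rankings, including any bias in those odds that the bounds fail to address. An additive slack can also erase the protection of a very small group. Where the bounds are legally binding, the inner version in Corollary 3.4(1) should be used.
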